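# Projection-based $k$-NN rules with large districts: exact conditions for universal consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

The random projection $k$-NN rule collects the $d$ nearest neighbors of a point, called its district, projects them at random, and lets the $k$ closest projected points vote. Its weak universal consistency is known when $d/k$ is fixed. We determine all the sequences $k=k_n\le d=d_n\le n$ for which the rule is universally consistent in $\mathbb R^p$, $p\ge2$, for any fixed law of the projections and a natural tie-breaking convention. The conditions are that $k\to\infty$, that $d/n\to0$, and that either $d/k$ is bounded or no fixed nonzero vector is annihilated with positive probability. Under the same conditions the error probability given the training sample converges almost surely to the Bayes error. For uniformly distributed directions, $d/k$ may therefore grow at any speed compatible with $k\to\infty$ and $d/n\to0$. We show that Stone's weight condition then fails, and we find the sharp $t\log(e/t)$ inequality that replaces it.

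*Key words and phrases:* $k$-NN rules; Pattern Recognition; Random Projections; Strong Universal Consistency.

## 1 Introduction

A nearest neighbor rule assigns to a new observation the label that is most frequent among the closest training points. Fraiman, Justel and Svarc (2008) proposed a variant, the RP$k$NN rule, intended to resist small clusters of wrong labels. The voters are chosen through random projections from a larger set of $d=[rk]$ neighbors, the district. Their main theorem says that, for fixed $r>1$, the rule is weakly universally consistent if $k\to\infty$ and $k/n\to0$.

Their proof bounds the weights of the rule by $r$ times those of the $d$-NN rule. It makes no use of the projections, and it gives nothing when $r$ grows. In that regime the voters occupy an increasingly thin slice of the district, and it is not clear that such a slice is representative under an arbitrary distribution.

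In this paper we settle this question for every fixed law $\nu$ of the projections in $\mathbb R^p$, $p\geq 2$. Call a unit vector $e$ *blind* if the random projection sends it to zero with positive probability. With the tie-breaking convention of Section 2, the rule is universally consistent if and only if
$$k\to\infty,\qquad d/n\to0,\qquad\text{and either } \sup_n d/k<\infty \text{ or } \nu \text{ has no blind vector}.$$
It is then strongly universally consistent, the error being averaged over the projections. For instance, uniform directions permit $k\approx\log\log n$ together with $d\approx n/\log n$. Random coordinate axes, on the other hand, require $d=O(k)$.

Section 2 describes the rule and the related literature. Section 3 contains four examples, which give the necessity of the conditions and show that Stone's theorem cannot give their sufficiency. The main results are stated and proved in Section 4.

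## 2 Classification Rules

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. in $\mathbb R^p\times\{0,\dots,m-1\}$, with $p,m\ge2$. Write $\mu$ for the law of $X$, $D_n$ for the first $n$ training pairs and $L^*$ for the Bayes error. For a possibly randomized classifier $g_n$, put
$$L_n=P\big(g_n(X)\ne Y\mid D_n\big).$$
The rule is *universally consistent* if $EL_n\to L^*$ for every law of $(X,Y)$. It is *strongly universally consistent* if $L_n\to L^*$ almost surely for every such law. The letters $C$ and $c$ denote positive constants that depend only on $p$.

### 2.1 $k$-NN rules

Stone (1977) proved that the $k$-NN rule is universally consistent when $k\to\infty$ and $k/n\to0$. His theorem covers rules with voting weights $W_{ni}$. Its key hypothesis is that, for some finite $K$, all $n$ and all measurable $g\ge0$,
$$E\sum_{i=1}^nW_{ni}(X)g(X_i)\le K\,Eg(X).\tag{2.1}$$
Devroye, Györfi, Krzyżak and Lugosi (1994) obtained strong universal consistency of the $k$-NN rule with a randomized method of breaking ties. Kumari and Pestov (2024) discuss the role of ties and give extensions to metric spaces.

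Two further results are close to our problem, since they let the voters differ from the exact Euclidean neighbors. Pestov (2013) allows any $k$ points within a fixed multiple of the $k$-NN radius, assuming a density and $k/\log n\to\infty$. Hatko (2015) proves universal consistency for random norms taken from a bounded family. In both, as in Fraiman, Justel and Svarc (2008), the departure from the Euclidean rule is limited by a constant. We impose no such limit.

Ensembles of nearest neighbor rules on projections of the whole sample were studied by Ho (1998) and by Cannings and Samworth (2017). Example 2 below shows why some localization is needed in our setting.

### 2.2 Random projections and $k$-NN rules

Let $\nu$ be a probability law, not depending on $n$, on the compact set of orthogonal projections of $\mathbb R^p$ with rank between $1$ and $p-1$. The original rule is the case of rank one. Fix deterministic integers $1\le k_n\le d_n\le n$ and $N_n\ge1$, whose index we usually omit. A point $x$ is classified as follows.

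1. Order the sample by $\|X_i-x\|$, breaking ties by index. The first $d$ points form the district.
2. Draw projections $f_1,\dots,f_N$, each with law $\nu$, independently of the sample and of the point to be classified. They need not be mutually independent.
3. For a projection $f$, reorder the district by $\|f(X_i-x)\|$, keeping the order of step 1 among ties. We call this the *projected order*. Its first $k$ indices form the set of voters $V(x,f)$.
4. Choose a label of largest total weight, where
$$W_{ni}(x)=\frac1{Nk}\sum_{j=1}^NI\{i\in V(x,f_j)\}.$$

Ties in step 4 may be broken in any measurable way. Note that $L_n$ averages over the projections.

A unit vector $e$ is *blind* if $\nu\{f:f(e)=0\}>0$. We also define
$$\omega(s)=\sup_{\|u\|=1}\nu\{f:\|f(u)\|\le s\}.$$
If there is no blind vector, then $\omega(s)\to0$ as $s\downarrow0$. Otherwise there would be $\varepsilon>0$ and unit vectors $u_j\to u$ with $\nu\{\|f(u_j)\|\le1/j\}\ge\varepsilon$. This gives $\nu\{\|f(u)\|\le s\}\geq\varepsilon$ for every $s>0$, so $u$ would be blind. For projections on uniformly distributed directions, $\omega(s)\le Cs$.

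## 3 Four examples

Only the labels $0$ and $1$ are used in this section.

**Example 1 (few voters).** Let $X$ be constant and $P(Y=1)=1/3$. The voters are the first $k$ observations, so $EL_n-L^*\ge3^{-k-1}$. The rule is inconsistent unless $k\to\infty$.

**Example 2 (a district that is not local).** Suppose that $d/n\ge b>0$ along a subsequence. Let $X$ be uniform on the unit ball with probability $b/2$, and equal to a fixed point of norm $3$ otherwise. Let $Y=I\{\|X\|>1/4\}$, so that $L^*=0$.

Fix $x$ with $\|x\|\le1/4$ and a projection $f$. With probability tending to one, the unit ball contains at most $d$ observations, and then all of them are in the district. On this event the voters are almost surely determined by the values $f(X_i)$ and $I\{\|X_i\|\le1\}$.

Given these values, an observation in the unit ball with $\|f(X_i)\|=s$ has label $0$ with probability
$$\left(\frac{(1/16-s^2)_+}{1-s^2}\right)^{(p-\operatorname{rank}f)/2}\le\frac14 .$$
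Hence the expected weight of label $0$ is at most $1/4+o(1)$. By Markov's inequality, $x$ is misclassified with probability at least $1/2-o(1)$. Since $P(\|X\|\le1/4)>0$, the rule is inconsistent.

**Example 3 (a blind vector).** Suppose that $k\to\infty$, $d/n\to0$, $d/k$ is unbounded and $e$ is blind. Since the projections are nonzero, there is a unit vector $u\perp e$ with
$$\alpha=\nu\{f:f(e)=0,\ f(u)\ne0\}>0 .$$
Call these projections *bad*. Write $(a,b)$ for $ae+bu$. On this plane, a bad projection orders points by their distance in the second coordinate.

*The pattern.* A pattern of order $J$ consists of

- a *trap*, which is the point $(0,0)$;
- a *wall*, which is a closed disc centered at $(-2,-1)$;
- $J$ closed *query discs*, centered at $(4^j,4^{-j})$ for $1\le j\le J$.

The discs are disjoint, and small enough that the following holds for each $x$ in the $j$-th query disc.

(a) The trap is strictly closer to $x$ than every point of the wall. Every point of the wall is strictly closer to $x$ than the query discs of index $i>j$.

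(b) In the second coordinate, the trap is strictly closer to $x$ than the wall and the query discs of index $i<j$.

This is possible because the inequalities are strict at the centers. In (a) the three distances are respectively below $4^j+1$, in $[4^j+2,4^j+4]$, and at least $3\cdot4^j$. In (b) we compare $4^{-j}$ with numbers that are at least $3\cdot4^{-j}$.

Suppose that all observations outside the pattern are farther from it than its diameter, and that the numbers of observations satisfy
$$\text{trap}\ge k,\quad \text{wall}\ge d,\quad \text{trap and query discs together}\le d,\quad \text{disc of }x\le k/2.\tag{3.1}$$
By (a), the district of $x$ contains all the observations at the trap. It contains none from the query discs of index $i>j$ or from outside the pattern. By (b), the voters for a bad projection then lie at the trap or in the disc of $x$. So at least half of them lie at the trap.

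*The distribution.* We nest these patterns, in the spirit of the construction of Preiss (1979). Start with one disc of mass $1$. At stage $t\ge1$, choose $n=n_t>n_{t-1}$ such that $k/d\le2^{-t-3}$ and $nM\ge12d$ for the mass $M$ of each current disc. Each $M$ can then be split into finitely many equal parts $w$ with $3d\le nw\le4d$.

For each part, put a homothetic copy of the pattern of order $J=\lceil2d/k\rceil$ inside the disc. Take the diameter of each copy smaller than $2^{-t}$, and smaller than its distance to the other copies and to the complement of the disc. Give mass $w/(8J)$ to each query disc, mass $wk/d$ to the trap, and the rest to the wall. The walls and query discs are the current discs of the next stage, while the traps remain as atoms.

These consistent assignments define a probability measure $\mu$. Each disc loses at most $1/8$ of its mass to later traps. Consequently the set $G_t$ of points of the query discs of stage $t$ that are not traps satisfies
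$$\mu(G_t)\ge\tfrac18\big(\tfrac78\big)^2>\tfrac1{12}.$$
Let $P(Y=1\mid X=x)$ equal $1$ at the traps and $1/2-\alpha/16$ elsewhere.

Take $n=n_t$ and $x\in G_t$. The four expected counts in (3.1) are respectively at least $3k$, at least $2d$, at most $3d/4$ and at most $k/4$. By Chebyshev's inequality, (3.1) holds with probability $1-O(1/k)$, uniformly in $x$. Independently, the proportion of bad projections among $f_1,\dots,f_N$ has mean $\alpha$, so it is at least $\alpha/2$ with probability at least $\alpha/2$.

When both events occur, the traps have total weight at least $\alpha/4$. Given the $X_i$ and the projections, the weight of label $1$ then has mean at least $1/2+\alpha/16$ and variance at most $1/(4k)$. Choosing label $1$ at $x$ increases the error probability by $\alpha/8$. Therefore
$$\liminf_{t\to\infty}\,(EL_{n_t}-L^*)\ge\frac1{12}\cdot\frac\alpha2\cdot\frac\alpha8>0 .$$

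**Example 4 (a large Stone constant).** Let the directions be uniform, and let $e,u$ be orthonormal. Suppose that $J\ge1$, $d\ge2\cdot24^Jk$, $n\ge3d$ and $k\ge k_0$, where $k_0$ is a large absolute constant.

Put a trap of mass $2k/n$ at $(0,0)$ and a wall of mass $2d/n$ at the single point $(0,-1)$. For $1\le j\le J$, let the $j$-th *column* consist of the atoms
$$(4^j,\ 4^j\,l\,24^{-j}),\qquad l=0,\dots,24^j,$$
each of mass $k/(4n)$. The columns and the trap together have mass at most $d/(2n)$. Put the remaining mass anywhere farther from this configuration than its diameter.

On the plane of $e$ and $u$, the norm $\|f(a,b)\|$ is almost surely a positive multiple of $|b-\sigma a|$, where $\sigma=\sigma(f)$ is a standard Cauchy variable. The values of $b-\sigma a$ on column $j$ are spaced by $6^{-j}$. If $\sigma\in[0,1]$, some atom $x$ of this column has $|b-\sigma a|\le6^{-j}/2$.

The set of $\sigma\in[0,1]$ for which an atom of an earlier column has $|b-\sigma a|\le6^{-j}$ has length at most $\sum_{i<j}2\cdot6^{i-j}\le2/5$. For the other $\sigma\in[0,1]$, the trap is strictly closer to $x$ in projection than the wall and all the other atoms of columns $1,\dots,j$. In Euclidean distance from $x$, the trap comes before the wall, and the wall comes before the later columns.

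Consider the counts (3.1), with the column atoms in place of the query discs. They hold with probability at least $1/2$, and then at least half of the voters of $x$ lie at the trap, as in Example 3. The density of $\sigma$ on $[0,1]$ is at least $1/(2\pi)$. Writing $A$ for the trap and summing over the columns, we obtain
$$E\sum_iW_{ni}(X)I_A(X_i)\ge J\cdot\frac k{4n}\cdot\frac3{10\pi}\cdot\frac14\ge cJ\mu(A).\tag{3.2}$$

## 4 Universal consistency of the RP$k$NN rule

We begin with two deterministic lemmas. The first bounds the number of points for which a given observation can vote, apart from certain exceptional cases. The second shows that these cases are rare.

Fix points $z_1,\dots,z_L\in\mathbb R^p$, with $L>d$. Repetitions are allowed, and points are always counted with multiplicity. We use the following notation.

- $J_i(s)$ is the set of the first $s$ indices $j\ne i$, ordered by $\|z_j-z_i\|$ and then by index. It contains all of them if $s\ge L-1$.
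- $U_i^\kappa(f)$ is the union, over $d\le s\le2d$, of the first $\kappa$ members of $J_i(s)$ in the projected order about $z_i$. All the members are taken if there are fewer than $\kappa$.
- $\rho_j$ is the least radius of a closed ball centered at $z_j$ that contains at least $d$ of the points.

The pair $(i,f)$ is *$\delta$-exceptional* if some $j\in J_i(2d)$ with $z_j\ne z_i$ satisfies
$$\rho_j\le\delta\|z_j-z_i\|\qquad\text{and}\qquad\|f(z_j-z_i)\|\le\delta\|z_j-z_i\|.\tag{4.1}$$
In words, the enlarged district of $z_i$ touches a tight cluster in a direction that $f$ almost annihilates.

Part (a) of the first lemma is Stone's cone argument, and part (b) refines it.

**Lemma 1.** *Fix $j$, $f$, an integer $\kappa\ge1$ and $0<\delta\le1/3$.*

*(a) At most $Cd$ indices $i$ satisfy $z_i\ne z_j$ and $j\in J_i(2d)$.*

*(b) At most $C\kappa\log(1/\delta)$ indices $i$ satisfy $z_i\ne z_j$ and $j\in U_i^\kappa(f)$ with $(i,f)$ not $\delta$-exceptional.*

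**Proof.** Partition $\mathbb R^p\setminus\{0\}$ into $C$ cones in which any two vectors make an angle of at most $\pi/6$. Since $2\cos(\pi/6)>3/2$,
$$v,v'\text{ in the same cone and }\|v'\|\le\tfrac32\|v\|\quad\Longrightarrow\quad\|v-v'\|<\|v\|.\tag{4.2}$$
Write $v_i=z_i-z_j$.

(a) Among the indices counted with $v_i$ in a given cone, take $i$ with $\|v_i\|$ largest. By (4.2), all the others are strictly closer to $z_i$ than $z_j$ is. So the cone contains at most $2d$ of the indices counted.

(b) We divide the indices counted into $C\log(1/\delta)$ classes. In each class we find an index $i$ such that, whenever $j\in J_i(s)$ and $s\ge d$, all the other members of the class belong to $J_i(s)$ and precede $j$ in the projected order. As $j\in U_i^\kappa(f)$, the class then has at most $\kappa$ members.

The indices with $f(v_i)=0$ are classified by the cone of $v_i$. In each class take $i$ with $\|v_i\|$ largest. The other members tie with $j$ in projection and are strictly closer to $z_i$, as required.

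For the remaining indices, $j$ does not satisfy (4.1). Hence at least one of the following holds, and we assign $i$ to the first that does:

1. $\|v_i\|<\rho_j/3$;
2. $\rho_j/3\le\|v_i\|<\rho_j/\delta$;
3. $\delta<\|f(v_i)\|/\|v_i\|\le1$.

Subdivide types 2 and 3 into $C\log(1/\delta)$ classes in which the displayed quantity varies by a factor of at most $3/2$. Then subdivide all three types by the cones of $v_i$ and of $f(v_i)$.

In each class take $i$ with $\|f(v_i)\|$ largest, and let $i'$ be another member. By (4.2), $\|f(z_{i'}-z_i)\|<\|f(z_j-z_i)\|$. It remains to check that $i'\in J_i(s)$.

In type 1, the closed ball of center $z_i$ through $z_{i'}$ lies in the open ball of center $z_j$ and radius $\rho_j$. That ball contains fewer than $d$ points, so $i'\in J_i(d)$.

In types 2 and 3 we have $\|v_{i'}\|\le\frac32\|v_i\|$; for type 3 this uses the choice of $i$. By (4.2), $z_{i'}$ is strictly closer to $z_i$ than $z_j$ is, so $i'\in J_i(s)$. ∎

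The next proof uses Vitali's greedy selection of balls and the farthest-first ordering of Gonzalez (1985). The count in its last step is akin to the linear bound for well-separated pairs of Callahan and Kosaraju (1995).

**Lemma 2.** *If $0<\theta\le1/3$ and $0<\delta\le\theta/2$, then*
$$\frac1L\sum_{i=1}^L\nu\{f:(i,f)\text{ is }\delta\text{-exceptional}\}\le C\theta+\omega(13\theta)+C\theta^{-p-2}\omega(6\delta).$$

**Proof.** Let $R_i=\max\{\|z_j-z_i\|:j\in J_i(2d)\}$. If $R_i=0$, no pair $(i,f)$ is exceptional, so assume $R_i>0$. The open ball of center $z_i$ and radius $R_i$ contains at most $2d$ points, including $z_i$.

Let $T_i$ be the set of points $z_j\ne z_i$ with $j\in J_i(2d)$ and $\rho_j\le\delta\|z_j-z_i\|$. Say that $y\in T_i$ is *hit* by $f$ if $\|f(y-z_i)\|\le\delta\|y-z_i\|$. Thus $(i,f)$ is exceptional exactly when some point of $T_i$ is hit.

A point $y\in T_i$ is *inner* if $\|y-z_i\|<R_i/2$. Any other $y\in T_i$ is *heavy* if the closed ball $\bar B(y,\theta R_i)$ contains at least $d/\theta^2$ points, and *light* if it does not.

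*Inner points.* For an inner point $y$, the ball $\bar B(y,\delta\|y-z_i\|)$ contains at least $d$ points. It excludes $z_i$ and lies in the open ball of center $z_i$ and radius $R_i$. Hence any two such balls intersect.

Fix an inner point $y_0$, if there is one, and put $v_0=y_0-z_i$. For any inner $y$, the vector $v=y-z_i$ satisfies $\|v-v_0\|\le\delta(\|v\|+\|v_0\|)$, and so $\|v\|\le2\|v_0\|$. If $y$ is hit, it follows that $\|f(v_0)\|\le5\delta\|v_0\|$. Some inner point is therefore hit with probability at most $\omega(5\delta)$.

*Light points.* Take a maximal set $S$ of light points at mutual distances greater than $2\delta R_i$. The balls $\bar B(y,\delta R_i)$, $y\in S$, are disjoint, and each contains at least $d$ points.

Cover $\bar B(z_i,R_i)$ by $C\theta^{-p}$ sets of diameter at most $\theta R_i/2$. If one of them contains $y_0\in S$, then the balls around all its points of $S$ lie in $\bar B(y_0,\theta R_i)$. As $y_0$ is light, there are fewer than $\theta^{-2}$ of these balls. Thus $|S|\le C\theta^{-p-2}$.

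If a light point is hit, some $y_0\in S$ satisfies
$$\|f(y_0-z_i)\|\le3\delta R_i\le6\delta\|y_0-z_i\|.$$
This has probability at most $C\theta^{-p-2}\omega(6\delta)$.

*Heavy points.* Call $i$ *forked* if $T_i$ has two heavy points at distance greater than $6\theta R_i$. Suppose that $i$ is not forked, and fix a heavy point $y_0$, if there is one. If any heavy point is hit, then
$$\|f(y_0-z_i)\|\le(\delta+6\theta)R_i\le13\theta\|y_0-z_i\|.$$
This has probability at most $\omega(13\theta)$. It remains to show that at most $C\theta L$ indices are forked.

*Forked indices.* Consider all the balls $\bar B(y,\theta R_i)$, where $i$ is arbitrary and $y\in T_i$ is heavy. Go through them in order of increasing radius, keeping a ball if it is disjoint from those already kept. The set $Q$ of centers of the kept balls has $|Q|\le\theta^2L/d$. Every heavy $y\in T_i$ is within $2\theta R_i$ of $Q$.

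Order $Q$ as $y_1,y_2,\dots$, choosing each point as far as possible from the set of its predecessors. Let $r_l$ be the distance from $y_l$ to that set, with $r_1=\infty$. The $r_l$ are nonincreasing, and for each $s>0$ every point of $Q$ is within $s$ of $\{y_l:r_l>s\}$.

Let $i$ be forked. Each of its two distant heavy points is within $3\theta R_i$ of a point $y_l$ with $r_l>\theta R_i$. The two points of $Q$ obtained are distinct, and both are within $(1+3\theta)R_i\le2R_i$ of $z_i$. The later of the two in the ordering therefore satisfies
$$\theta R_i<r_l\le4R_i,\qquad\|z_i-y_l\|\le2R_i.\tag{4.3}$$

Fix $l\ge2$. The values of $R_i$ allowed by (4.3) lie in $C\log(1/\theta)$ intervals of the form $[s,2s)$. For each interval, the corresponding $z_i$ lie in $\bar B(y_l,4s)$, which is covered by $C$ sets of diameter less than $s$. A set of this diameter that contains some $z_i$ with $R_i\ge s$ contains at most $2d$ points.

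So at most $Cd\log(1/\theta)$ indices satisfy (4.3) for a given $l$. Summing over $Q$, the number of forked indices is at most $C\theta^2\log(1/\theta)L\le C\theta L$. ∎

We can now state the main result.

**Theorem 1.** (Universal consistency of the RP$k$NN rule) *For the rule of Section 2.2, with $p\geq2$, $\nu$ fixed and $N_n$ arbitrary, the following are equivalent.*

*(i) The rule is universally consistent.*

*(ii) The rule is strongly universally consistent.*

*(iii) $k_n\to\infty$, $d_n/n\to0$, and either $\sup_nd_n/k_n<\infty$ or $\nu$ has no blind vector.*

*Under (iii), strong universal consistency also holds if the equal weights $1/N$ of the projections are replaced by measurable weights $a_j=a_j(x,D_n,f_1,\dots,f_N)$ with $\sum_ja_j=1$ and $0\le a_j\le B/N$, for a fixed constant $B$.*

The last assertion covers the label-dependent rejection of directions proposed by Fraiman, Justel and Svarc (2008), provided that a fixed positive fraction of the $N$ directions is kept. If $N$ is bounded, any nonempty selection is allowed.

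**Proof of Theorem 1.** Bounded convergence shows that (ii) implies (i), and Examples 1–3 show that (i) implies (iii). Assume (iii), and fix $0<\varepsilon<1$.

We use three standard inequalities (Hoeffding, 1963; McDiarmid, 1989). The first two concern variables with values in an interval of length $b$, which either are independent with mean $M$, or have conditional means at most $M$ given their predecessors. In both cases the average of $q$ such variables exceeds $M+\varepsilon$ with probability at most $e^{-2q\varepsilon^2/b^2}$. The third concerns a function of independent variables that changes by at most $c_j$ when the $j$-th variable changes. It exceeds its mean by $\varepsilon$ with probability at most $\exp(-2\varepsilon^2/\sum_jc_j^2)$.

*Step 1. A counting property.* There is $\Lambda\ge1$, not depending on $n$, with the following property. For any $z_1,\dots,z_L$ with $L>n$, there is a set $\mathcal E$ of pairs $(i,f)$, depending measurably on the points, such that
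$$\sum_i\nu\{f:(i,f)\in\mathcal E\}\le\varepsilon L,\tag{4.4}$$
$$\#\{i:\ z_i\ne z_j,\ (i,f)\notin\mathcal E,\ j\in U_i^\kappa(f)\}\le\Lambda\kappa\qquad\text{for all }j,\ f\text{ and }\kappa\ge k.\tag{4.5}$$
If $d/k$ is bounded, take $\mathcal E$ empty and use Lemma 1(a). If there is no blind vector, choose first $\theta$ and then $\delta$ so that the bound of Lemma 2 is at most $\varepsilon$. Let $\mathcal E$ be the set of $\delta$-exceptional pairs and use Lemma 1(b).

*Step 2. Reduction.* Fix a label $l$. Put $\xi_i=I\{Y_i=l\}$, $\eta(x)=P(Y=l\mid X=x)$ and
$$\eta_n(x,f)=\frac1k\sum_{i\in V(x,f)}\xi_i,\qquad \Delta_n=\iint|\eta_n(x,f)-\eta(x)|\,\mu(dx)\,\nu(df).$$
The excess error of a plug-in classifier is at most the sum, over the labels, of the $L^1$ errors of the estimated class probabilities. Hence $L_n-L^*$ is at most $B$ times the sum of the $\Delta_n$ over the labels, with $B=1$ for equal weights. It suffices to show that $\Delta_n\to0$ almost surely.

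Let $x$ be an atom of $\mu$. Since $d/n\to0$, almost surely at least $d$ observations equal $x$ for all large $n$. For every $f$, the voters are then the first $k$ observations equal to $x$, and $\eta_n(x,f)\to\eta(x)$ by the strong law. By dominated convergence, the contribution of the atoms to $\Delta_n$ tends to zero almost surely.

By Lusin's theorem there are a set $A$ with $\mu(A)<\varepsilon/\Lambda$ and a number $a>0$ such that $|\eta(x)-\eta(y)|\le\varepsilon$ whenever $x,y\notin A$ and $\|x-y\|\le a$. Partition $\mathbb R^p$ into cubes of diameter at most $a$. Each cube of positive mass eventually contains at least $d$ observations. So the $\mu$-measure of the set of points whose district has radius greater than $a$ tends to zero almost surely.

Set $h_n(x,f)=0$ if $x$ is an atom, and otherwise
$$h_n(x,f)=\Big|\frac1k\sum_{i\in V(x,f)}(\xi_i-\eta(X_i))\Big|+\frac1k\sum_{i\in V(x,f)}I_A(X_i).$$
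Then $0\le h_n\le2$. With $H_n=\iint h_n\,d\mu\,d\nu$, we have shown that almost surely
$$\limsup_n\Delta_n\le2\varepsilon+\limsup_nH_n.\tag{4.6}$$

*Step 3. A small test sample.* We bound $H_n$ with a second sample, as in the symmetrization of Vapnik and Chervonenkis (1971), but we make that sample very small. Call a sequence of events *negligible* if its probabilities are summable in $n$.

Let $q=\lceil\log^2n\rceil$ and $L=n+q$. Draw $L$ i.i.d. labeled observations with locations $z_1,\dots,z_L$, and index their label indicators $\xi_j$ accordingly. Independently, draw $\tau_1,\dots,\tau_q$ uniformly without replacement from $\{1,\dots,L\}$, and draw i.i.d. projections $\varphi_1,\dots,\varphi_q$ with law $\nu$.

Use the observations whose indices are not among the $\tau_t$, in their original order, as the training sample. It has the law of $D_n$. Given this sample, the pairs $(z_{\tau_t},\varphi_t)$ are i.i.d. with law $\mu\otimes\nu$. Thus, outside a negligible event,
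$$H_n\le\varepsilon+\frac1q\sum_{t=1}^qh_n(z_{\tau_t},\varphi_t).\tag{4.7}$$

Take $\mathcal E$ from Step 1. Put $\psi(i,f)=1$ on $\mathcal E$, and otherwise
$$\psi(i,f)=\min\Big\{1,\ \tfrac1k\,\#\{j\in U_i^{2k}(f):z_j\ne z_i,\ z_j\in A\}\Big\}.$$
Outside a negligible event, at most $\varepsilon L/\Lambda$ of the points lie in $A$. Then (4.4) and (4.5) give $\sum_i\int\psi(i,f)\,\nu(df)\le3\varepsilon L$.

Given the points and the earlier draws, $\tau_t$ is uniform on at least $n$ indices. So, for large $n$, the conditional mean of $\psi(\tau_t,\varphi_t)$ is at most $3\varepsilon L/n\le4\varepsilon$. Outside a negligible event, therefore,
$$\frac1q\sum_t\psi(\tau_t,\varphi_t)\le5\varepsilon.\tag{4.8}$$

*Step 4. The test points rarely interfere.* Call $t$ *regular* if $(\tau_t,\varphi_t)\notin\mathcal E$ and $z_{\tau_t}$ differs from all the other $z_j$. Call $t$ *spoiled* if $k<q$, $t$ is regular, and $U^q_{\tau_t}(\varphi_t)$ contains another test index $\tau_{t'}$.

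Given the points and the earlier draws, (4.5) shows that $t$ is spoiled by some $t'<t$ with probability at most $\Lambda q^2/n$. Hence the probability that two different $t$ are spoiled by earlier draws is at most $\binom q2(\Lambda q^2/n)^2$. By symmetry the same bound holds for later draws. These bounds are summable, so outside a negligible event at most two values of $t$ are spoiled.

Let $G$ be the set of regular $t$ that are not spoiled. Let $V_t\subset\{1,\dots,L\}$ be the set of training indices that vote for $z_{\tau_t}$ under $\varphi_t$. We claim that
$$V_t\subset U_{\tau_t}^{2k}(\varphi_t)\qquad\text{for }t\in G.\tag{4.9}$$
Let $s$ be the least integer for which $J_{\tau_t}(s)$ contains $d$ training indices. These indices form the district, and $d\le s<d+q$.

If $k\ge q$, then $s\le2d$. The voters are among the first $k+q\le2k$ members of $J_{\tau_t}(s)$ in the projected order, which gives (4.9).

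Suppose that $k<q$. If $d\ge q$, then again $s\le2d$. If $d<q$, then $J_{\tau_t}(d)\subset U^q_{\tau_t}(\varphi_t)$ contains no test index, so $s=d$. In both cases the first $k$ members of $J_{\tau_t}(s)$ in the projected order belong to $U^q_{\tau_t}(\varphi_t)$. They are thus training indices, and they form $V_t$. This proves (4.9).

Next, outside a negligible event,
$$\#\{t\in G:j\in V_t\}\le2k\qquad\text{for every }j.\tag{4.10}$$
This is trivial if $k\ge q$. If $k<q$, a failure of (4.10) requires, by (4.9), an index $j$ and three regular $t$ with $j\in U^{2k}_{\tau_t}(\varphi_t)$. By (4.5) this has probability at most $Lq^3(2\Lambda q/n)^3$, which is summable.

*Step 5. The labels.* Put
$$S=\frac1q\sum_{t\in G}\Big|\frac1k\sum_{j\in V_t}(\xi_j-\eta(z_j))\Big|.$$
Condition on the points, the test indices and the projections. This fixes $G$ and the $V_t$, and the labels remain independent. The conditional mean of $S$ is at most $k^{-1/2}$.

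Changing $\xi_j$ changes $S$ by at most $c_j=\#\{t\in G:j\in V_t\}/(qk)$. We have $\sum_jc_j\le1$, and under (4.10) also $\max_jc_j\le2/q$. Hence $\sum_jc_j^2\le2/q$, and $S\le k^{-1/2}+\varepsilon$ outside a negligible event.

We now bound the terms of (4.7).

- If $(\tau_t,\varphi_t)\in\mathcal E$, the term is at most $2=2\psi(\tau_t,\varphi_t)$.
- If $z_{\tau_t}$ coincides with another point, it is almost surely an atom, and the term vanishes.
- A spoiled term is at most $2$.
- If $t\in G$, (4.9) shows that the term is at most its summand in $S$ plus $\psi(\tau_t,\varphi_t)$.

Together with (4.8), this gives, outside a negligible event,
$$H_n\le12\varepsilon+4/q+k^{-1/2}.$$
The probability of this inequality depends only on the law of the training sample. The Borel–Cantelli lemma therefore applies to the original sequence $D_n$, and (4.6) gives $\limsup_n\Delta_n\le14\varepsilon$ almost surely. Letting $\varepsilon\downarrow0$ along a sequence completes the proof. ∎

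Finally, we determine what remains of Stone's inequality when the size of the district is unrestricted.

**Theorem 2.** *Let $p\ge2$ and let the projections be on uniformly distributed directions.*

*(a) For $0<t\le1$, let $\Psi(t)$ be the supremum of $E\sum_iW_{ni}(X)I_A(X_i)$ over all $k\le d\le n$, all $N$, all $\mu$ and all Borel sets $A$ with $\mu(A)\le t$. Then*
$$c\,t\log(e/t)\le\Psi(t)\le C\,t\log(e/t).$$

*(b) If $k\to\infty$, $d/n\to0$ and $d/k$ is unbounded, there is a distribution $\mu$ for which (2.1) fails for every finite $K$, although the rule is strongly universally consistent.*

**Proof of Theorem 2.** (a) By linearity we may take $N=1$. Draw $L=n+1$ i.i.d. points. Use a uniformly chosen one as the point to classify, and the others, in order, as the training sample. If index $i$ is chosen, its voters belong to $U_i^k(f)$.

Voters located at the point to be classified contribute at most $\mu(A)$ to the expectation. By Lemma 1(b), the other voters of pairs that are not $\delta$-exceptional contribute at most $C\log(1/\delta)\mu(A)$. Take $\theta=t/3$ and $\delta=\theta^{p+3}$. Since $\omega(s)\le Cs$, Lemma 2 bounds the contribution of the exceptional pairs by $Ct$. This proves the upper bound.

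For the lower bound, let $J\ge1$ be the least integer with $24^{-J}/3\le t$. Use Example 4 with $k=k_0$, $d=2\cdot24^Jk_0$ and $n=3d$. Then $\mu(A)=24^{-J}/3\in[t/72,t]$ and $J\ge c\log(e/t)$, so (3.2) gives the result.

(b) For each $J$ choose $n=n_J$ with $k\ge k_0$, $d\ge2\cdot24^Jk$ and $3d/n\le2^{-J}$. The corresponding configurations of Example 4 have total mass at most $1$. Translate them so that each is farther than its diameter from all the others and from a point carrying the remaining mass. For the resulting $\mu$, (3.2) forces $K\ge cJ$ for every $J$. The consistency follows from Theorem 1. ∎

## 6 Conclusions

For a fixed law of the projections in $\mathbb R^p$, $p\ge2$, weak and strong universal consistency of the RP$k$NN rule are equivalent, and Theorem 1 gives their exact range. When the district is at most a constant multiple of $k$, the law of the projections plays no role. For larger districts, the only additional obstruction is a blind vector. Uniform directions and uniform subspaces have none. Random sets of coordinates, and all other laws with finite support, have one. The results concern a fixed dimension, and we make no claim about rates of convergence or about laws $\nu$ that change with $n$.
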